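# A short proof of convergence for spatial branch-and-bound with restriction of the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kirst and Füllner proposed a box selection rule for spatial branch-and-bound algorithms that is based on restriction of the right-hand side. Their main theorem concerns feasible problems with continuous data, inequality constraints and box constraints. It states that the upper bounds of a non-terminating run converge to the globally minimal value, provided that the lower bounding procedures are monotone and convergent and that every globally minimal point is a limit of Slater points. We give a short, self-contained proof under the same hypotheses. It consists of one application of König's lemma and an inspection of the iterations in which the restriction parameter is reduced. Finite termination for every positive tolerance follows as well. The proof also shows that the Slater condition is needed at only one globally minimal point.

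**Keywords** global optimization · branch-and-bound · convergent upper bounds · restriction of the right-hand side · König's lemma

**Mathematics Subject Classification** 90C26

## 1 Introduction

This article concerns the convergence of upper bounds in a spatial branch-and-bound algorithm for the problem

$$
P(B):\quad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in I,\quad x\in B.
$$

Here $I$ is finite, $B=[\underline b,\overline b]\subset\mathbb R^n$ is a box with $\underline b<\overline b$, and the functions $f$ and $g_i$ are continuous. For a box $X\subseteq B$ let $M(X)$ be the set of feasible points in $X$. **We assume $M(B)\neq\emptyset$ throughout**, so the globally minimal value $v^*$ is finite and attained.

A branch-and-bound algorithm stops once its lower and upper bounds for $v^*$ are close. Upper bounds come from feasible points, and always dividing a box with the smallest lower bound need not produce any [4, Appendix A]. One remedy is to perturb infeasible iterates along Mangasarian-Fromovitz directions [5]. A different algorithm, which handles the constraints through an improvement function, is studied in [9].

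Kirst and Füllner [4] change only the selection rule. In every second iteration they admit only boxes that may contain a point with $g_i(x)\le-\delta$ for all $i\in I$, and they reduce $\delta>0$ as the algorithm proceeds. This *restriction of the right-hand side* originates in work on semi-infinite programming by Mitsos [7] and by Mitsos and Tsoukalas [8].

The main result of [4], Theorem 4, asserts that the resulting upper bounds converge to $v^*$, given monotone and convergent lower bounds and a Slater-type condition. The only earlier proof known to us is the original one. It rests on three lemmas, which show that the optimal values of the restricted problems tend to $v^*$, that a feasible point is eventually found, and that the restricted problems eventually become feasible. It then takes a cluster point of the incumbents and proves its optimality by contradiction. Auxiliary results are imported from [3] and [5].

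The proof given here

- needs a single lemma, which is independent of the selection rule,
- uses neither the optimal values of restricted problems nor cluster points of incumbents,
- relies on no convergence theorem from the literature.

Its main idea is that *every sufficiently late reduction of $\delta$ certifies a good upper bound*. Once $\delta$ is small, a listed box containing a given Slater point $y$ passes the selection test. A reduction can then only be caused by a feasible point, found in a box whose lower bound is at most $f(y)$.

Several ingredients are known. Extracting a nested sequence from an infinite branch-and-bound tree is classical [3, Chapter IV]. Uniform accuracy of bounds on small boxes is a familiar hypothesis in convergence proofs, see, e.g., [2, Appendix A]. Comparison with a nearly optimal Slater point is used in [7] and in [4, Lemma 1]. The facts that small boxes passing the test for a fixed $\delta$ are feasible, and that $\delta$ tends to zero, appear in the proofs of Lemma 2 and Theorem 4 of [4]. Our contribution is the direct estimate at a late reduction and the shorter proof that it permits.

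Sect. 2 collects definitions and two elementary facts, and Sect. 3 states the algorithm. Sect. 4.1 proves the main theorem, and Sect. 4.2 treats lower bounds, optimal points and termination. The assumptions are discussed in Sect. 5, and Sect. 6 contains final remarks.

We keep the notation of [4]. In particular, $\operatorname{diag}(X)$ is the Euclidean diameter of a box $X$.

## 2 Preliminaries

We first recall the required properties of lower bounds and then turn to bisection.

### 2.1 Convergence of lower bounding procedures

A sequence of non-empty boxes $B\supseteq Z_1\supseteq Z_2\supseteq\cdots$ is *exhaustive* if $\operatorname{diag}(Z_m)\to0$. Its members have exactly one common point $z$. The following notions are those of [4, 5], specialized to the functions of $P(B)$.

**Definition 1** (Bounding procedures) Let $\ell$ and $\ell_{g_i}$, $i\in I$, be functions on the sub-boxes of $B$, where $\ell$ may take the value $+\infty$.

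- They are *lower bounding procedures* if, for every box $X\subseteq B$, we have $\ell(X)\le f(x)$ for all $x\in M(X)$ and $\ell_{g_i}(X)\le g_i(x)$ for all $x\in X$.
- They are *monotone* if $X'\subseteq X$ implies $\ell(X')\ge\ell(X)$ and $\ell_{g_i}(X')\ge\ell_{g_i}(X)$.
- They are *convergent* if every exhaustive sequence $(Z_m)$ with common point $z$ satisfies

$$
\ell_{g_i}(Z_m)\to g_i(z),\qquad
\ell(Z_m)\to\begin{cases}f(z)&\text{if } z\in M(B),\\ +\infty&\text{otherwise.}\end{cases}\tag{1}
$$

In [4] the limits in (1) are written as $\lim_m\min_{Z_m}g_i$ and $\lim_m\min_{M(Z_m)}f$. By continuity these are the same values.

### 2.2 Bisection and infinite trees

Let $X'$ arise from $X$ by halving a longest edge, of length $w$. Since $w^2\ge\operatorname{diag}(X)^2/n$, we have

$$
\operatorname{diag}(X')^2=\operatorname{diag}(X)^2-\tfrac34w^2\le\Big(1-\tfrac{3}{4n}\Big)\operatorname{diag}(X)^2.\tag{2}
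$$

Hence every infinite sequence of successive halves is exhaustive.

We also use König's lemma [6]: *an infinite rooted tree in which each node has at most two children contains an infinite branch.* To obtain such a branch, start at the root and always move to a child with infinitely many descendants.

## 3 Spatial branch-and-bound with restriction of the right-hand side

The following is Algorithm 1 of [4] in condensed form. We make explicit the convention that quantities which are not updated in an iteration keep their values.

---

**Algorithm 1** (Kirst and Füllner [4])

**Input:** $\varepsilon_v\ge0$, $\delta_1>0$ and $\gamma\in(0,1)$.

**Initialization:** $\mathcal L=\{B\}$, $u_0=+\infty$, $\widehat v_0=-\infty$.

For $k=1,2,\dots$, as long as $u_{k-1}-\widehat v_{k-1}>\varepsilon_v$ and $\mathcal L\ne\emptyset$:

- **Step 1.** If $k$ is odd, every box in $\mathcal L$ is *eligible*. If $k$ is even, a box $X\in\mathcal L$ is *eligible* if $\ell_{g_i}(X)\le-\delta_k$ for all $i\in I$. If no box is eligible, set $\delta_{k+1}=\gamma\delta_k$ and end the iteration. Otherwise select a box $X_k$ that minimizes $\ell$ among the eligible boxes.
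- **Step 2.** Remove $X_k$ from $\mathcal L$ and halve a longest edge, obtaining $X_k^1$ and $X_k^2$.
- **Step 3.** Add each $X_k^j$ with $\ell(X_k^j)<+\infty$ to $\mathcal L$.
- **Step 4.** Choose arbitrary points $x_k^j\in X_k^j$, $j=1,2$. If at least one is feasible, set $\delta_{k+1}=\gamma\delta_k$.
- **Step 5.** Let $u_k$ be the minimum of $u_{k-1}$ and the values $f(x_k^j)$ with $x_k^j$ feasible. If $u_k<+\infty$, keep a feasible point with this value as the incumbent.
- **Step 6.** Remove all boxes $X$ with $\ell(X)>u_k$ from $\mathcal L$.
- **Step 7.** If $\mathcal L\ne\emptyset$, set $\widehat v_k=\min_{X\in\mathcal L}\ell(X)$.

---

We call an update $\delta_{k+1}=\gamma\delta_k$ a *reduction*. Three properties can be read off from the algorithm.

First, the sequence $(u_k)$ is non-increasing and satisfies $u_k\ge v^*$.

Second, a selected box never returns to the list, and every selected box other than $B$ is a half of one selected earlier. The selected boxes therefore form a tree with root $B$. It has one node for each iteration that selects a box, and each node has at most two children.

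Third, for every $y\in M(B)$ and every $k\ge0$,

$$
u_k<f(y)\quad\text{or}\quad\text{after iteration $k$ some box in $\mathcal L$ contains } y.\tag{3}
$$

Indeed, initially $y\in B$, and when a box containing $y$ is divided, one of its halves $Y$ contains $y$. Since $\ell(Y)\le f(y)$, this half enters the list in Step 3. Step 6 can remove it only when the upper bound has fallen below $f(y)$, where it then stays.

## 4 Proof of convergence

We begin with the upper bounds. The main theorem does not depend on Sect. 4.2.

### 4.1 Convergence of upper bounds

A *Slater point* is a point $y\in B$ with $g_i(y)<0$ for all $i\in I$. The hypotheses of [4, Theorem 4] are as follows.

**Assumption 1** The lower bounding procedures $\ell$ and $\ell_{g_i}$, $i\in I$, are monotone and convergent.

**Assumption 2** Every globally minimal point of $P(B)$ is a limit of Slater points.

For $\eta>0$ we call a box $X\subseteq B$ *$\eta$-accurate* if

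$$
g_i(x)\le\ell_{g_i}(X)+\eta\quad\text{and}\quad\max\{f(x),v^*\}\le\ell(X)+\eta
\qquad\text{for all } x\in X,\ i\in I.
$$

The term $v^*$ is included only for use in Sect. 4.2.

**Lemma 1** *Let Assumption 1 hold and let $\eta>0$. Then all but finitely many boxes selected by Algorithm 1 are $\eta$-accurate.*

*Proof* By monotonicity, every sub-box of an $\eta$-accurate box is $\eta$-accurate. So if infinitely many selected boxes are not $\eta$-accurate, they form an infinite subtree with root $B$. By König's lemma and (2), this subtree contains an exhaustive sequence $(Z_m)$. Let $z$ be its common point.

By continuity, the maxima of $g_i$ and $f$ on $Z_m$ tend to $g_i(z)$ and $f(z)$. By (1), we have $\ell_{g_i}(Z_m)\to g_i(z)$ and $\lim_m\ell(Z_m)\ge\max\{f(z),v^*\}$, whether or not $z$ is feasible. As $I$ is finite, $Z_m$ is $\eta$-accurate for large $m$, a contradiction. □

We now prove the main result. Its last assertion, for $\varepsilon_v=0$, is Theorem 4 of [4].

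**Theorem 2** *Let Assumption 1 hold and suppose that Algorithm 1 does not terminate. Then $\lim_{k\to\infty}u_k\le f(y)$ for every Slater point $y$. If Assumption 2 also holds, then $\lim_{k\to\infty}u_k=v^*$.*

*Proof* We first show that there are infinitely many reductions, so that $\delta_k\to0$. Otherwise $\delta_k=\delta>0$ for all large $k$. In a sufficiently late even iteration $k$, Step 1 then selects a box $X_k$, and this box is $\delta$-accurate by Lemma 1. Hence

$$
g_i(x)\le\ell_{g_i}(X_k)+\delta\le0\qquad\text{for all } x\in X_k,\ i\in I.
$$

The points chosen in Step 4 are therefore feasible and cause a reduction, a contradiction.

Now let $y$ be a Slater point and let $\eta>0$. Take an iteration $k$ with a reduction, so late that $g_i(y)\le-\delta_k$ for all $i\in I$ and that only $\eta$-accurate boxes are selected from iteration $k$ on. We claim that $u_k\le f(y)+\eta$.

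This is clear if $u_{k-1}<f(y)$. Otherwise, by (3), the list contains a box $Y\ni y$ at the start of iteration $k$. Since $\ell_{g_i}(Y)\le g_i(y)\le-\delta_k$ for all $i\in I$, the box $Y$ is eligible for either parity of $k$. So Step 1 selects a box $X_k$ with $\ell(X_k)\le\ell(Y)\le f(y)$, and the reduction must be due to a feasible point $x\in X_k$ found in Step 4. Thus

$$
u_k\le f(x)\le\ell(X_k)+\eta\le f(y)+\eta,
$$

as claimed. Since $(u_k)$ is non-increasing and $\eta$ is arbitrary, $\lim_k u_k\le f(y)$.

Under Assumption 2 we may let $y$ tend to a globally minimal point. Together with $u_k\ge v^*$ this gives $\lim_k u_k=v^*$. □

### 4.2 Convergence of lower bounds and optimal points

The remaining convergence results of [4], namely Propositions 5 and 6 and Corollary 7, now follow quickly. Apply (3) to a globally minimal point. Its first alternative is impossible, so after every iteration

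$$
\mathcal L\neq\emptyset\qquad\text{and}\qquad\widehat v_k\le v^*.\tag{4}
$$

**Proposition 3** *Let Assumption 1 hold and suppose that Algorithm 1 does not terminate. Then $\lim_{k\to\infty}\widehat v_k=v^*$.*

*Proof* The sequence $(\widehat v_k)$ is non-decreasing because $\ell$ is monotone. For $\eta>0$ and all large odd $k$, Lemma 1 gives $\widehat v_{k-1}=\ell(X_k)\ge v^*-\eta$. The assertion follows from (4). □

**Proposition 4** *Let Assumptions 1 and 2 hold and suppose that Algorithm 1 does not terminate. Choose a point $x_k$ in each selected box $X_k$. Then these points have a cluster point, and every cluster point is globally minimal.*

*Proof* Cluster points exist because $B$ is compact. Suppose that a cluster point $z$ is infeasible or satisfies $f(z)>v^*$. The boxes $C_m=B\cap(z+[-1/m,1/m]^n)$ form an exhaustive sequence, so by (1) we can fix $m$ with $\ell(C_m)>v^*$.

Each level of the tree of selected boxes is finite, so (2) implies $\operatorname{diag}(X_k)\to0$. Hence $X_k\subseteq C_m$ for infinitely many $k>1$. These boxes have survived Step 6, and therefore $u_{k-1}\ge\ell(X_k)\ge\ell(C_m)>v^*$. This contradicts Theorem 2. □

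For the termination result we put

$$
v^S:=\inf\{f(y)\mid y\text{ is a Slater point}\},\qquad\inf\emptyset:=+\infty.
$$

We always have $v^S\ge v^*$, with equality under Assumption 2.

**Corollary 5** *Let Assumption 1 hold and let $\varepsilon_v>v^S-v^*$. Then Algorithm 1 terminates after finitely many iterations with a feasible point $x$ satisfying $f(x)\le v^*+\varepsilon_v$. In particular, under Assumptions 1 and 2 this holds for every $\varepsilon_v>0$.*

*Proof* In a non-terminating run, Theorem 2 and Proposition 3 would give $\lim_k(u_k-\widehat v_k)\le v^S-v^*<\varepsilon_v$, so the stopping criterion would be met. Hence there is a last iteration $k$. By (4) the list is then non-empty, so $u_k\le\widehat v_k+\varepsilon_v\le v^*+\varepsilon_v$. The incumbent is the required point. □

## 5 Discussion of the assumptions

Assumption 1 is the same as in [4]. Assumption 2 enters the proofs only through the equality $v^S=v^*$. By compactness of $M(B)$ and continuity of $f$, this equality holds exactly when *at least one* globally minimal point is a limit of Slater points. All results of Sect. 4 therefore remain true with this weaker condition in place of Assumption 2.

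Under Assumption 1 alone, Theorem 2 still gives $v^*\le\lim_k u_k\le v^S$ for every non-terminating run. Comparing with strictly feasible points in this way is in the spirit of Tuy's essential optimality [10].

The Slater-type condition cannot simply be omitted. The Slater points must also lie in $B$. This is not spelled out in Assumption 2 of [4], but it is how the assumption is used there, for instance in the proof of Lemma 3. The following example confirms both statements.

**Example 1** Let $B=[0,1]$, $I=\{1\}$ and $f(x)=g_1(x)=x$, so that $M(B)=\{0\}$ and $v^*=0$. Put $\ell_{g_1}([a,b])=a$, and let $\ell([a,b])$ be $0$ if $a=0$ and $+\infty$ otherwise. These bounds are exact and satisfy Assumption 1. Every neighborhood of $0$ contains points with $g_1<0$, but none of them belongs to $B$. If midpoints are chosen in Step 4, no feasible point is ever found. The algorithm does not terminate, and $u_k=+\infty$ for all $k$.

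## 6 Conclusions

The convergence theorem of Kirst and Füllner follows from two observations about the restriction parameter: it is reduced infinitely often, and at every late reduction the upper bound is nearly as good as the value of any prescribed Slater point. Both rest on the fact that only finitely many selected boxes have inaccurate bounds. In particular, no stability result for optimal values of perturbed problems, in the sense of parametric optimization [1], is required.

The alternation between odd and even iterations plays no special role. As already noted in [4], it suffices to apply each of the two selection rules infinitely often, and the proofs above cover this case without change. Like the original argument, ours is qualitative and gives no rate of convergence.
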